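\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On null convergence rates of Bayes factors\\
with inverse-moment and inverse-gamma priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes factors for $z$, $t$, $\chi^2$ and $F$ statistics can be defined by
giving the noncentrality parameter an inverse-moment or inverse-gamma prior
with fixed shape and scale $\delta n$, where $n$ is the sample size.
\citet{Datta2025} showed that under the null hypothesis these Bayes factors
are $O_p(\exp[-c\sqrt n])$ for some $c>0$, provided that numerator degrees of
freedom are fixed and denominator degrees of freedom are proportional to $n$.
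We give one short proof for all four tests. It uses Markov's inequality and
the moment generating function of a central $\chi^2$ variable, and it needs no
formula for a noncentral density. The proof allows the denominator degrees of
freedom to diverge at any speed and yields every $c<\sqrt{2\delta}$. We also
show that no $c>\sqrt{2\delta}$ is possible.
\end{abstract}

\section{Introduction}

A Bayes factor can express support for a null hypothesis \citep{Kass1995},
but the speed at which that support grows depends on the prior chosen under
the alternative. \citet{Johnson2010} introduced inverse-moment priors to make
this growth fast, and obtained rates exponential in $\sqrt n$ for regular
parametric likelihoods. \citet{Rossell2017} derived such rates for products of
these priors. Both analyses rest on Laplace approximations.

Bayes factors can also be computed from a test statistic alone
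\citep{Johnson2005} and reported as functions of a hypothesized effect size,
called Bayes factor functions \citep[BFFs;][]{Johnson2023}. In this setting,
Theorems 3.1--3.4 of \citet{Datta2025} give the rate $O_p(\exp[-c\sqrt n])$
for $z$, $t$, $\chi^2$ and $F$ tests. Theirs is the only proof we know that
covers all four. It bounds the integral of likelihood times prior by an
inequality for products of unimodal densities, and it treats each test
separately. To apply that inequality, the likelihood must be normalized as a
function of the noncentrality parameter and estimated at a cutoff. These steps
involve Laplace and Stirling approximations, Bessel function asymptotics,
series expansions and an inequality for beta functions.

We instead bound the probability, under the alternative, that the statistic
falls in a fixed bounded set. This suffices because the null expectation of a
Bayes factor over a set equals the probability of that set under the
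alternative. The reduction is a standard device in posterior consistency, going
back to \citet{Schwartz1965}. \citet[Lemma~1]{Marin2014} similarly control
marginal densities of summary statistics through tail probabilities, obtaining
polynomial rates. Our contribution is the estimate that completes the argument.
The statistic and its prior can both be written in terms of central normal and
$\chi^2$ variables. In that representation, the statistic stays bounded only if
a weighted sum of central $\chi^2$ variables exceeds $c\sqrt n$.

The article is arranged as follows:
\begin{itemize}
\item Section 2 defines the Bayes factors and writes the four tests in a
common form.
\item Section 3 states the convergence rate and the optimality of its constant.
\item Section 4 interprets the constant in terms of standardized effects.
\item The supplement, included after the references, contains the proofs.
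\end{itemize}

\section{Construction of the Bayes factors}\label{sec:construction}

Let $x$ have one of the four distributions in Table~\ref{tab:tests}, with
noncentrality parameter $\lambda$. The null hypothesis is $H_0:\lambda=0$. Fix
$\tau,\nu>0$. For $z$ and $t$ tests, $H_1$ gives $\lambda$ the inverse-moment
density
\[
i(\lambda\mid\tau,\nu)=\frac{\tau^{\nu/2}}{\Gamma(\nu/2)}\,
|\lambda|^{-\nu-1}\exp\left(-\frac{\tau}{\lambda^2}\right),\qquad\lambda\ne0.
\]
We also allow the one-sided versions, which double this density on one
half-line and vanish on the other. For $\chi^2$ and $F$ tests, $H_1$ gives
$\lambda$ the inverse-gamma distribution $IG(\nu/2,\tau)$, with density
\[
\frac{\tau^{\nu/2}}{\Gamma(\nu/2)}\,
\lambda^{-\nu/2-1}\exp\left(-\frac{\tau}{\lambda}\right),\qquad\lambda>0.
\]
Write $P_j$ and $E_j$ for probability and expectation under $H_j$, so that
$P_1$ and $E_1$ include averaging over the prior. If $p_j$ is the marginal
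density of $x$ under $H_j$, the Bayes factor is $BF_{10}(x)=p_1(x)/p_0(x)$.
Since $p_0$ is positive on the sample space,
\begin{equation}\label{eq:change}
E_0\left[BF_{10}(x)\,\mathbf 1\{x\in A\}\right]=P_1(x\in A)
\qquad\text{for every Borel set }A.
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llcccc}
\hline\hline
Test & Distribution & $x$ & $\mu$ & $V$ & $Q$\\ \hline
$z$ & $N(\lambda,1)$ & $Z+\mu$ & $\lambda$ & $1$ & $x^2$\\
$t$ & $T_m(\lambda)$ & $(Z+\mu)/\sqrt V$ & $\lambda$ & $\chi^2_m/m$ & $x^2$\\
$\chi^2$ & $\chi^2_k(\lambda)$ & $(Z+\mu)^2+U$ & $\sqrt\lambda$ & $1$ & $x$\\
$F$ & $F_{k,m}(\lambda)$ & $\{(Z+\mu)^2+U\}/(kV)$ & $\sqrt\lambda$
 & $\chi^2_m/m$ & $kx$\\ \hline
\end{tabular}
\caption{The defining representations of the four statistics. Here
$k\in\mathbb N$, $m>0$, $Z\sim N(0,1)$ and $U\sim\chi^2_{k-1}$, with $U=0$ when
$k=1$ and for $z$ and $t$ tests. The variables $Z$, $U$, $V$ and $\mu$ are
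independent.}
\label{tab:tests}
\end{table}

In every row of the table, $Q$ is a function of $x$ and
\begin{equation}\label{eq:Q}
Q=\frac{(Z+\mu)^2+U}{V}.
\end{equation}
Under $H_0$ we have $\mu=0$. Under $H_1$ we have $\mu^2\sim IG(\nu/2,\tau)$;
for the inverse-moment priors this follows from the change of variable
$\lambda\mapsto\lambda^2$. Hence, under $H_1$,
\begin{equation}\label{eq:W}
W:=\frac{2\tau}{\mu^2}\sim\chi^2_\nu,\qquad\text{independently of }(Z,U,V).
\end{equation}
Neither $\nu$ nor $m$ need be an integer: $\chi^2_d$ denotes the gamma
distribution with shape $d/2$ and scale $2$.

\section{Convergence rates under true null hypotheses}

\begin{theorem}[$z$, $t$, $\chi^2$ and $F$ tests]\label{thm:rate}
Consider any of the tests in Section~\ref{sec:construction}, with
$\tau=\delta n$ and with $\delta,\nu>0$ and $k$ fixed. For $t$ and $F$ tests,
suppose that $m\to\infty$ as $n\to\infty$. If $H_0$ is true, then
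\[
BF_{10}(x)=O_p\left(\exp\left[-c\sqrt n\right]\right)
\qquad\text{for every}\quad 0<c<\sqrt{2\delta}.
\]
\end{theorem}

Theorems 3.1--3.4 of \citet{Datta2025} assert this bound for some $0<c<1/2$
when $m=bn$, $b>0$. They follow by taking any
$0<c<\min\{1/2,\sqrt{2\delta}\}$. Those statements also contain the clause
$\lambda=a\sqrt n$, or $\lambda=an$ for $\chi^2$ and $F$ tests. Because the
true value of $\lambda$ is zero, we read that clause as describing where the
alternative prior is located, which $\tau=\delta n$ already determines. Our
proof does not use it.

The threshold $\sqrt{2\delta}$ cannot be raised.

\begin{theorem}[Exact exponent]\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:rate}, if $H_0$ is true, then
\[
\frac{\log BF_{10}(x)}{\sqrt n}\longrightarrow-\sqrt{2\delta}
\qquad\text{in probability}.
\]
\end{theorem}

Theorem~\ref{thm:exact} is a counterpart, for test statistics, of the limit
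obtained by \citet{Johnson2010} for regular likelihoods. It plays no part in
the proof of Theorem~\ref{thm:rate}. Both proofs appear in the supplement.

\section{Discussion}

The order $\sqrt n$ comes from the identity $W\mu^2=2\delta n$. For a statistic
drawn under $H_1$ to resemble one drawn under $H_0$, the noise $Z$ must nearly
cancel the signal $\mu$. The central $\chi^2_{\nu+1}$ variable $W+Z^2$ is then
comparable to $W+\mu^2$, which is at least $2\sqrt{2\delta n}$.
Lemma~\ref{lem:main} makes this precise. The four tests differ only through
$U$ and $V$, and neither affects the exponent.

The exponent has a simple form when BFFs are indexed by a standardized effect
$\omega_1\neq0$. For one-sample $z$ and $t$ tests, \citet{Datta2025} set
$\tau=n\omega_1^2(\nu+1)/2$. For each fixed $\omega_1$ and $\nu$,
Theorem~\ref{thm:exact} then gives
\[
\log BF_{10}(x)=-|\omega_1|\sqrt{(\nu+1)n}+o_p(\sqrt n)
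\qquad\text{under }H_0.
\]
For $\chi^2$ and $F$ tests, their choice $\tau=n\omega_1'\omega_1(\nu/2+1)$
gives the leading term $-\sqrt{(\nu+2)\,n\,\omega_1'\omega_1}$, again with $k$
fixed and $m\to\infty$.

\section{Supplementary material}

The assumptions of Theorem~\ref{thm:rate} are in force throughout. We use the
moment generating function
\begin{equation}\label{eq:mgf}
E\exp\left(u\chi^2_d/2\right)=(1-u)^{-d/2},\qquad u<1.
\end{equation}

\subsection*{Convergence rates}

\begin{lemma}[Bounded statistics are rare under $H_1$]\label{lem:main}
For fixed $M>0$ and $0<c<\sqrt{2\delta}$,
\[
P_1(Q\le M)=O\left(\exp\left[-c\sqrt n\right]\right).
\]
\end{lemma}

\begin{proof}
Define $\rho\in(0,1)$ by $c=\rho^2\sqrt{2\delta}$, and put $s=M/(1-\rho)$.
Suppose that $Q\le M$. Then $(Z+\mu)^2\le MV$ by \eqref{eq:Q}, so the
Cauchy--Schwarz inequality, applied to $\mu=-Z+(Z+\mu)$, gives
\[
\mu^2\le\frac{Z^2}{\rho}+\frac{(Z+\mu)^2}{1-\rho}\le\frac{Z^2}{\rho}+sV.
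\]
Since $W\mu^2=2\delta n$ by \eqref{eq:W}, it follows that
\[
c\sqrt n=\rho^2\sqrt{W\mu^2}\le\frac{\rho^2}{2}\,(W+\mu^2)
\le\frac{\rho}{2}\,(W+Z^2)+\frac s2\,V.
\]
Here $W+Z^2\sim\chi^2_{\nu+1}$ is independent of $V$. Applying Markov's
inequality to the exponential of the right-hand side and using \eqref{eq:mgf},
we obtain
\[
P_1(Q\le M)\le e^{-c\sqrt n}\,(1-\rho)^{-(\nu+1)/2}\,E\,e^{sV/2}.
\]
The last factor is $e^{s/2}$ if $V=1$. Otherwise it equals $(1-s/m)^{-m/2}$
once $m>s$, and this tends to $e^{s/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $0<c<\sqrt{2\delta}$ and $\varepsilon>0$. Either $V=1$, or $V$ has mean $1$
and variance $2/m\to0$. Thus $Q=(Z^2+U)/V=O_p(1)$ under $H_0$, and we can fix
$M$ with $P_0(Q>M)\le\varepsilon$ for all large $n$. For any $K>0$, Markov's
inequality and \eqref{eq:change} give
\begin{align*}
P_0\left(BF_{10}(x)>Ke^{-c\sqrt n}\right)
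&\le P_0(Q>M)+\frac{e^{c\sqrt n}}{K}\,
   E_0\left[BF_{10}(x)\,\mathbf 1\{Q\le M\}\right]\\
&= P_0(Q>M)+\frac{e^{c\sqrt n}}{K}\,P_1(Q\le M).
\end{align*}
By Lemma~\ref{lem:main}, $e^{c\sqrt n}P_1(Q\le M)$ is bounded in $n$. A
sufficiently large $K$ therefore makes the right-hand side at most
$2\varepsilon$ for all large $n$.
\end{proof}

\subsection*{Exact exponent}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $r=\sqrt{2\delta n}$, fix $\varepsilon>0$, and let
$A=\{x:BF_{10}(x)\le e^{-(1+\varepsilon)r}\}$. In view of
Theorem~\ref{thm:rate}, it is enough to show that $P_0(x\in A)\to0$.

Table~\ref{tab:tests} expresses $x$ as $h(Z+\mu,U,V)$ for a function $h$ that
does not depend on $\mu$. The $N(\mu,1)$ distribution has density
$e^{\mu z-\mu^2/2}$ with respect to $N(0,1)$. Conditioning on $\mu$, we
therefore have
\[
P_1(x\in A)=E_1\left[\mathbf 1\{h(Z,U,V)\in A\}\,e^{\mu Z-\mu^2/2}\right].
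\]
Restrict this expectation to the event that $|Z|\le r^{1/4}$ and $W\ge r$, on
which $\mu^2=r^2/W\le r$. By independence,
\[
P_1(x\in A)\ge
P_0\left(x\in A,\ |Z|\le r^{1/4}\right)e^{-r^{3/4}-r/2}\,P_1(W\ge r).
\]
The left-hand side is at most $e^{-(1+\varepsilon)r}$ by \eqref{eq:change}.
Integrating the $\chi^2_\nu$ density over $[r,r+1]$ shows that
$P_1(W\ge r)\ge e^{-r/2-O(\log r)}$. Consequently,
\[
P_0(x\in A)\le P_0\left(|Z|>r^{1/4}\right)
+\exp\left[-\varepsilon r+r^{3/4}+O(\log r)\right]\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
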